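# Re-using D-sequents: A Counterexample And A Short Proof Of A Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantifier elimination for existentially quantified CNF formulas by means of D-sequents, which record that a clause can be dropped in a subspace. The main theorem of Goldberg's "Quantifier Elimination With Structural Learning" says that the clauses of a consistent set of D-sequents can be dropped together. We show that this theorem is false as stated, so it has no proof at full strength. We prove a corrected theorem by one short induction, under two extra assumptions. First, each D-sequent stays valid when the free variables are fixed. Second, the variables flipped to restore a clause are not assigned in the conditionals of the D-sequents used before it. The conclusion is virtual redundancy in general, and regular redundancy if no conditional assigns a variable that may be flipped. Neither assumption can be omitted. The resulting ordering condition is the weakest one that depends only on the precedence graph of the sequents.

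## 1 Introduction

Quantifier Elimination (QE) is a basic operation of formal verification. Its input is a formula $\exists X[F(X,Y)]$ with $F$ in CNF, and its output is an equivalent formula over $Y$ alone. Goldberg and Manolios [3,4] perform QE by adding implied clauses until the clauses containing quantified variables can be dropped. They keep track of progress with records called D-sequents.

To make these records re-usable, Goldberg [1] gave them the form $(q,H)\to C$. Roughly, clause $C$ can be dropped in subspace $q$ while the clauses of $H$ are still present. A set of D-sequents is consistent if their subspaces intersect and some order of dropping respects all the sets $H$. The main theorem of [1], Proposition 10, asserts that the clauses of a consistent set are redundant collectively. The follow-up paper [2] rewords consistency and refers to [1] for proofs. We know of no other proof.

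This theorem is false. The reason is easiest to see by reading a D-sequent as a way to *repair* an assignment: one flips some quantified variables so that $C$ becomes true and no true clause becomes false. To undo the dropping of several clauses, one makes the repairs in reverse order. Consistency ensures that $H$ is satisfied when the turn of $C$ comes. It does not ensure that the assignment is still in subspace $q$, because a previous repair may have flipped a variable of $q$. There is also a second, independent gap: a D-sequent of [1] can stop holding when a free variable is assigned.

Once both gaps are closed, the reverse-order repair is the whole proof. The argument of [1] relies on removable boundary points and on tracking equivalence of intermediate formulas. Ours follows a single assignment and uses no result of [1].

The ingredients have precedents. Repair in reverse order is the solution reconstruction of SAT preprocessing [5,6]. Redundancy defined by repairing assignments appears, for instance, in [7]. The closest work is the extended version of [3]. It attaches a *scope*, a set of variables that may be flipped, to D-sequents stating redundancy of variables. Its composition rule (Proposition 10 there) keeps scopes unassigned and assumes that the second D-sequent already holds for the reduced formula. We combine these scopes with the order constraints of [1].

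We make four contributions. First, we refute the theorem as stated (Section 3). Second, we characterize the D-sequents that can be read as repairs and prove the corrected theorem for them (Sections 4 and 5). Third, we show that its ordering condition cannot be weakened in terms of the precedence graph (Section 6). Fourth, we give versions of the derivation rules of [1] that compute scopes (Section 7).

## 2 Basic Definitions

We fix a CNF formula $F$, viewed as a set of clauses. Its variables are split into quantified variables $X$ and free variables $Y$. Assignments may be partial, and $\mathit{Vars}(q)$ is the set of variables assigned by $q$. Assignments are **compatible** if they agree on their common variables. We write $W_q$ for formula $W$ under assignment $q$.

A **point** is a full assignment to $X\cup Y$. Point $p$ lies in **subspace** $q$ if $q\subseteq p$. We denote by $\mathit{Sat}(p)$ the set of clauses of $F$ satisfied by $p$. For $Z\subseteq X$, a **$Z$-variant** of $p$ is a point that agrees with $p$ outside $Z$.

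**Definition 1.** Let $G,W\subseteq F$. The set $G$ is **redundant in $\exists X[W]$ in subspace $q$ with scope $Z$** if every point of subspace $q$ satisfying $W\setminus G$ has a $Z$-variant satisfying $W$. Redundancy with scope $X\setminus \mathit{Vars}(q)$ is called **regular**. Redundancy with scope $X$ is called **virtual**.

*Remark 1.* These are the two notions of [1]. Regular redundancy says that $\exists X[W_q]\equiv\exists X[(W\setminus G)_q]$. Virtual redundancy [1, Definition 11] allows one to discard assignments to $X$ from $q$ before looking for a satisfying point. Discarding all of them is the most permissive choice, and it gives the wording above. We use this wording for arbitrary sets of clauses. Regular redundancy implies virtual redundancy, and the two coincide if $q$ assigns only free variables.

**Definition 2** [1, Definition 12]**.** Let $C\in F$ contain a quantified variable and let $H\subseteq F\setminus\{C\}$. The **D-sequent** $(q,H)\to C$ has **conditional** $q$ and **order constraint** $H$. Its **member formulas** are the sets $W$ such that
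$$H\cup\{C\}\subseteq W\subseteq F\quad\text{and}\quad \exists X[W_q]\equiv\exists X[F_q].$$
It **holds** regularly (virtually) if, for every member formula $W$, clause $C$ is regularly (virtually) redundant in $\exists X[W]$ in subspace $q$.

**Definition 3** [1, Definitions 18 and 19]**.** D-sequents $(q_i,H_i)\to C_i$, $i=1,\dots,k$, are **consistent** if their conditionals are pairwise compatible and they can be numbered so that
$$C_i\notin H_j\quad\text{for all } i<j. \tag{1}$$
They are regularly (virtually) **composable** if $\{C_1,\dots,C_k\}$ is regularly (virtually) redundant in $\exists X[F]$ in subspace $q_1\cup\dots\cup q_k$.

## 3 Consistency Does Not Imply Composability

In this section, we refute Proposition 10 of [1]. The hypotheses in our examples hold in the stronger, regular sense, and the conclusion fails even in the weaker, virtual sense. So the choice between the two notions does not matter.

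**Proposition 1.** *There are two consistent D-sequents that hold regularly and are not virtually composable. One can require in addition either that both order constraints are empty, or that both conditionals assign only free variables.*

The next two examples prove this proposition. All other proofs are in the appendix.

*Example 1.* Let $X=\{x_1,x_2,x_3\}$ and $Y=\emptyset$. Let $F$ consist of
$$C_1=x_1\vee x_3,\quad C_2=x_2\vee x_3,\quad C_3=\overline{x}_1\vee\overline{x}_2,\quad C_4=\overline{x}_3.$$
In subspace $x_2=0$, setting $x_1$ to 1 satisfies $C_1$ and makes no true clause false. So $S_1=((x_2=0),\emptyset)\to C_1$ holds regularly. By symmetry, so does $S_2=((x_1=0),\emptyset)\to C_2$. These D-sequents are consistent.

The point $(0,0,0)$ lies in both subspaces and satisfies $F\setminus\{C_1,C_2\}$. However, $F$ is unsatisfiable, since $C_4$, $C_1$ and $C_2$ force $x_1=x_2=1$, which falsifies $C_3$. So $S_1,S_2$ are not virtually composable.

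In the terminology of [1], both D-sequents are robust and atomic of the third kind. The trouble is that the repair of $C_2$ sets $x_2=1$ and so leaves the subspace where $C_1$ can be repaired.

*Example 2.* Let $X=\{x\}$ and $Y=\{y\}$. Let $F$ consist of
$$C_1=x,\quad C_2=x\vee y,\quad C_3=\overline{x}.$$
The D-sequent $S_1=((y=0),\{C_2\})\to C_1$ holds regularly, because $C_1$ and $C_2$ coincide when $y=0$. Now consider $S_2=(\emptyset,\emptyset)\to C_2$. Its member formulas must be unsatisfiable, so they contain $C_1$ and $C_3$ as well as $C_2$. Thus $F$ is the only member formula. Since $F\setminus\{C_2\}$ is unsatisfiable too, $S_2$ holds regularly.

The pair $S_1,S_2$ is consistent. Yet $F\setminus\{C_1,C_2\}$ is satisfiable in subspace $y=0$, whereas $F$ is unsatisfiable.

*Remark 2.* The proof in [1] first replaces every conditional by the union of all conditionals. Example 2 breaks this step: $((y=0),\emptyset)\to C_2$ fails for the member formula $\{C_2,C_3\}$. The proof then drops the clauses one at a time. Example 1 breaks this step: each clause is virtually redundant when its turn comes, but the pair is not.

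## 4 D-sequents As Repairs

In this section, we introduce the repair reading of a D-sequent and determine when it is valid.

**Definition 4.** Let $G,H$ be disjoint subsets of $F$, let $q$ be an assignment and let $Z\subseteq X$. The **repair sequent** $(q,H,Z)\Rightarrow G$ **holds** if every point $p$ of subspace $q$ satisfying $H$ has a $Z$-variant satisfying $G\cup \mathit{Sat}(p)$. We call this variant a **repair** of $p$, and we call $Z$ the **scope**. If $G=\{C\}$, we write $C$ for $G$.

**Definition 5.** A D-sequent $(q,H)\to C$ is regularly (virtually) **hereditary** if $(q\cup y,H)\to C$ holds regularly (virtually) for every full assignment $y$ to $Y$ compatible with $q$.

Any D-sequent that remains valid in all smaller subspaces is hereditary. If $q$ assigns all of $Y$, being hereditary is the same as holding.

**Proposition 2.** *A D-sequent $(q,H)\to C$ is hereditary iff $(q,H,Z)\Rightarrow C$ holds, where $Z=X\setminus\mathit{Vars}(q)$ in the regular case and $Z=X$ in the virtual case. If so, then $C$ is redundant with scope $Z$ in $\exists X[W]$ in subspace $r$ whenever $H\cup\{C\}\subseteq W\subseteq F$ and $q\subseteq r$.*

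So repair sequents cover all hereditary D-sequents of both kinds. They also allow one to record a smaller scope when it is known.

## 5 Re-usability Of D-sequents

In this section, we state the corrected theorem. We then list consequences and special cases in the language of [1].

**Definition 6.** Repair sequents $(q_i,H_i,Z_i)\Rightarrow C_i$, $i=1,\dots,k$, are **strongly consistent** if their conditionals are pairwise compatible and they can be numbered so that (1) holds and
$$\mathit{Vars}(q_i)\cap Z_j=\emptyset\quad\text{for all } i<j. \tag{2}$$

**Proposition 3 (corrected theorem).** *Let the repair sequents $(q_i,H_i,Z_i)\Rightarrow C_i$, $i=1,\dots,k$, hold and be strongly consistent. Put*
$$G=\{C_1,\dots,C_k\},\quad q=\bigcup_i q_i,\quad H=\Big(\bigcup_i H_i\Big)\setminus G,\quad Z=\bigcup_i Z_i.$$
*Then $(q,H,Z)\Rightarrow G$ holds. In particular, $G$ is virtually redundant in $\exists X[F]$ in subspace $q$. It is regularly redundant there if $Z\cap\mathit{Vars}(q)=\emptyset$.*

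Thus a solver that appends a stored repair sequent to those already in use needs one test beyond consistency: the new scope must avoid their conditionals.

*Remark 3.* Neither correction can be omitted. The D-sequents of Example 1 are hereditary, since $Y=\emptyset$, and only (2) fails. In Example 2, condition (2) holds for any scopes, and only heredity fails.

**Proposition 4.** *Let the D-sequents $(q_i,H_i)\to C_i$, $i=1,\dots,k$, be consistent and numbered as in (1). Let $q=\bigcup_i q_i$.*

*(a) Suppose they are regularly hereditary and $X\cap\mathit{Vars}(q_i)\subseteq\mathit{Vars}(q_j)$ for all $i<j$. Then they are virtually composable. They are regularly composable if all conditionals assign the same quantified variables, for instance none.*

*(b) Suppose they are virtually hereditary. Then each $C_j$ is virtually redundant in $\exists X[F\setminus\{C_1,\dots,C_{j-1}\}]$ in subspace $q$.*

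*(c) Suppose they hold regularly and $q_1=\dots=q_k$. Then they are regularly composable.*

*Remark 4.* Parts (b) and (c) are what survives of the argument in [1]. By Example 1, the conclusion of (b) is weaker than composability. Part (c) with empty conditionals shows that the termination test of [1, Remark 8] is sound, provided the D-sequents given to it do hold.

## 6 Optimality Of The Ordering Condition

In this section, we show that strong consistency cannot be relaxed without using more information about the sequents.

**Definition 7.** The **precedence graph** of repair sequents $(q_i,H_i,Z_i)\Rightarrow C_i$ has vertices $1,\dots,k$. For $i\ne j$, it has an **order arc** $i\to j$ if $C_j\in H_i$, and a **scope arc** $i\to j$ if $Z_i\cap\mathit{Vars}(q_j)\neq\emptyset$.

Conditions (1) and (2) say that every arc leads to a larger number. So, for compatible conditionals, strong consistency means that this graph is acyclic. The consistency of [1] takes only order arcs into account.

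**Proposition 5.** *Let $\Gamma$ be a directed graph on $1,\dots,k$ with order arcs and scope arcs, without loops, and with a directed cycle. Then there are a formula $\exists X[F]$ and repair sequents $(q_i,H_i,Z_i)\Rightarrow C_i$ with the following properties. The sequents hold, their conditionals are compatible and their precedence graph is $\Gamma$. Yet $\{C_1,\dots,C_k\}$ is not virtually redundant in $\exists X[F]$ in subspace $\bigcup_i q_i$.*

## 7 Deriving Repair Sequents

In this section, we adapt the rules of [1]. A solver using the adapted rules never has to test heredity, and it obtains scopes by taking unions. Two clauses are **resolvable on $v$** if $v$ is the only variable of which they have opposite literals. Rule (c) extends the usual argument for blocked clauses [8]. Its premise can be obtained from Proposition 3.

**Proposition 6.** *The following rules produce repair sequents that hold.*

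*(a) (First kind.) If $v=b$ satisfies $C$, derive $((v=b),\emptyset,\emptyset)\Rightarrow C$.*

*(b) (Second kind.) If $B\in F\setminus\{C\}$ and $B_q$ implies $C_q$, derive $(q,\{B\},\emptyset)\Rightarrow C$.*

*(c) (Third kind.) Let $v$ be a quantified variable of $C$, and let $G$ be the set of clauses of $F$ resolvable with $C$ on $v$. If $(q,H,Z)\Rightarrow G$ holds and $v\notin\mathit{Vars}(q)$, derive $(q,H\setminus\{C\},Z\cup\{v\})\Rightarrow C$.*

*(d) (Join.) Let $(q',H',Z')\Rightarrow C$ and $(q'',H'',Z'')\Rightarrow C$ hold, where $q',q''$ disagree on exactly one variable $v$. Let $q$ consist of their assignments to all other variables. Derive $(q,H'\cup H'',Z'\cup Z'')\Rightarrow C$.*

*(e) (Substitution.) Let $(q',H',Z')\Rightarrow C'$ and $(q'',H'',Z'')\Rightarrow C''$ hold. Suppose that $q',q''$ are compatible, $C''\in H'$, $C'\notin H''$ and $\mathit{Vars}(q')\cap Z''=\emptyset$. Derive $(q'\cup q'',(H'\setminus\{C''\})\cup H'',Z'\cup Z'')\Rightarrow C'$.*

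*(f) (Alignment.) A repair sequent that holds with scope $Z$ may be kept after adding to $F$ a clause over $(X\cup Y)\setminus Z$.*

*Remark 5.* Proposition 11 of [1] allows one to add any implied clause, but this fails too. Let $F=\{x_1,\overline{x}_1,C\}$, where $C=x_1\vee x_2$ and both variables are quantified. Then $(\emptyset,\emptyset)\to C$ holds, since one can set $x_2$ to 1. After adding the implied clause $x_1\vee\overline{x}_2$, it fails for the member formula $\{\overline{x}_1,\,C,\,x_1\vee\overline{x}_2\}$. We make no claim about the outputs of the algorithms of [1,2], which apply the rules in restricted ways.

## Appendix

The proofs below use only the definitions of this paper.

### Propositions of Section 4: D-sequents As Repairs

**Proof of Proposition 2.** *If part.* Let $H\cup\{C\}\subseteq W\subseteq F$ and $q\subseteq r$. A point of subspace $r$ satisfying $W\setminus\{C\}$ lies in subspace $q$ and satisfies $H$. Its repair satisfies $W$. This proves the last claim of the proposition. Taking $r=q\cup y$ gives heredity, because $X\setminus\mathit{Vars}(r)=X\setminus\mathit{Vars}(q)$.

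*Only if part.* Let $p$ be a point of subspace $q$ satisfying $H$. Let $y$ be its restriction to $Y$, and put $r=q\cup y$ and $W=\mathit{Sat}(p)\cup\{C\}$. Suppose that no $Z$-variant of $p$ satisfies $W$.

Every point of subspace $r$ is a $Z$-variant of $p$. So $\exists X[W_r]$ and $\exists X[F_r]$ are both false, and $W$ is a member formula of $(r,H)\to C$. This D-sequent holds by heredity. Since $p$ lies in subspace $r$ and satisfies $W\setminus\{C\}$, it has a $Z$-variant satisfying $W$, a contradiction. $\square$

### Propositions of Section 5: Re-usability Of D-sequents

**Proof of Proposition 3.** Number the sequents as in Definition 6. Let $p$ be a point of subspace $q$ satisfying $H$. For $j=k,\dots,0$, we build a point $p_j$ that

- differs from $p$ only on $Z_{j+1}\cup\dots\cup Z_k$, and
- satisfies $\mathit{Sat}(p)\cup\{C_{j+1},\dots,C_k\}$.

Start with $p_k=p$, and suppose $p_j$ is built for some $j\ge1$. By (2), $p_j$ lies in subspace $q_j$. By (1) and $C_j\notin H_j$, we have $H_j\subseteq H\cup\{C_{j+1},\dots,C_k\}$, so $p_j$ satisfies $H_j$. Hence the $j$-th sequent provides a repair of $p_j$, which we take as $p_{j-1}$. The final point $p_0$ is a $Z$-variant of $p$ satisfying $G\cup\mathit{Sat}(p)$.

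Now let $p$ be a point of subspace $q$ satisfying $F\setminus G$. It satisfies $H$, and so $p_0$ satisfies $F$. Thus $G$ is redundant with scope $Z$, which gives both remaining claims. $\square$

**Proof of Proposition 4.** (a) Proposition 2 gives repair sequents with scopes $Z_j=X\setminus\mathit{Vars}(q_j)$. The assumed inclusions are exactly condition (2), so Proposition 3 applies. If all conditionals assign the same quantified variables, every $Z_j$ is disjoint from $\mathit{Vars}(q)$.

For the other parts, put $F_j=F\setminus\{C_1,\dots,C_j\}$. By (1), $H_j\subseteq F_{j-1}$. If $C_j\notin F_{j-1}$, there is nothing to prove at step $j$. So assume $H_j\cup\{C_j\}\subseteq F_{j-1}$.

(b) Apply the last claim of Proposition 2 with $W=F_{j-1}$ and $r=q$.

(c) Assume inductively that $\exists X[(F_{j-1})_q]\equiv\exists X[F_q]$. Then $F_{j-1}$ is a member formula of the $j$-th D-sequent. So the same equivalence holds for $F_j$. $\square$

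### Propositions of Section 6: Optimality Of The Ordering Condition

**Proof of Proposition 5.** Let $X=\{x_1,\dots,x_k\}$, $Y=\emptyset$, $C_i=x_i$ and $Z_i=\{x_i\}$. Let $q_j$ consist of the assignments $x_i=0$ for all scope arcs $i\to j$. Let $K_i$ consist of the clauses $C_j$ for all order arcs $i\to j$.

*Move $i$* changes $x_i$ from 0 to 1. It is allowed at points of subspace $q_i$ that satisfy $K_i$. Let $A$ be the set of points reachable from the all-zero point by zero or more allowed moves. Let $R$ be a CNF formula whose satisfying points are exactly those of $A$. No $C_i$ belongs to $R$, since the all-zero point satisfies $R$. Put
$$F=R\cup\{C_1,\dots,C_k\},\qquad H_i=R\cup K_i.$$
The conditionals are compatible, and the precedence graph is $\Gamma$.

Each sequent holds. Indeed, let a point of subspace $q_i$ satisfy $H_i$, so that it belongs to $A$. If $x_i=1$, leave the point unchanged. Otherwise, make move $i$. The result is in $A$, satisfies $C_i$, and satisfies every $C_j$ that was satisfied before.

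Only the all-one point could satisfy $F$. Suppose it is in $A$. A sequence of moves reaching it makes every move exactly once. For an order arc $i\to j$, move $i$ requires $x_j=1$. For a scope arc $i\to j$, move $j$ requires $x_i=0$. In both cases move $j$ precedes move $i$, which is impossible along a cycle. So $F$ is unsatisfiable. But the all-zero point lies in subspace $\bigcup_i q_i$ and satisfies $F\setminus\{C_1,\dots,C_k\}=R$. $\square$

### Propositions of Section 7: Deriving Repair Sequents

**Proof of Proposition 6.** (a), (b) Every point in question already satisfies $C$, so it is its own repair.

(c) Let $p$ be a point of subspace $q$ satisfying $H\setminus\{C\}$. If $p$ satisfies $C$, leave it unchanged. Otherwise, flip $v$ to obtain a point $p'$, which lies in subspace $q$ and satisfies $C$.

Suppose a clause $D$ of $F$ is true at $p$ and false at $p'$. Then $D$ contains the literal of $v$ opposite to that of $C$. It contains no other literal opposite to one of $C$, since such a literal would be true at both points. So $D\in G$.

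Thus $p'$ satisfies $\{C\}\cup(\mathit{Sat}(p)\setminus G)$, and this set contains $H$. The repair of $p'$ given by the premise satisfies $G\cup\mathit{Sat}(p')$, and hence $\{C\}\cup\mathit{Sat}(p)$. It is a $(Z\cup\{v\})$-variant of $p$.

(d) A point of subspace $q$ lies in subspace $q'$ or $q''$, depending on its value of $v$. Use the repair given by the corresponding premise.

(e) Apply Proposition 3 to the two sequents in the order listed. The resulting order constraint is $(H'\cup H'')\setminus\{C',C''\}=(H'\setminus\{C''\})\cup H''$. A repair for $\{C',C''\}$ is also a repair for $C'$.

(f) Passing to a $Z$-variant does not change the value of the added clause. $\square$
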